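# Condition-free residual bounds for the Gaussian randomized row iterative method and its extended variant

Claude

*Autonomous unpublished manuscript*

**Summary**

The randomized row iterative (RRI) method, also called sketch-and-project, projects in a metric chosen by the user. Its residual is not monotone, and the standard analysis allows it to grow by a factor involving the condition number. We ask how much it really grows. For a fixed metric and independent Gaussian sketches with $q\le\operatorname{rank}(A)$ columns, we prove that at any prescribed iteration the residual norm exceeds $t$ times its initial value with probability at most $C\sqrt q/t$. The constant $C$ does not depend on the matrix, its size, the metric or the iteration number. The noise-free part of the residual obeys this bound while decaying at the usual linear rate, and the noisy part obeys it relative to the least squares residual. No sketch distribution that is independent of the system improves the order $\sqrt q/t$. We also obtain a condition-free bound for the block Gaussian extended Kaczmarz method, with half the usual rate gap.

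**KEYWORDS**

extended randomized row iterative method, Gaussian sampling, growth factor, randomized row iterative method, semiconvergence

## 1 | INTRODUCTION

Let $A\in\mathbb R^{m\times n}$ and $\mathbf b\in\mathbb R^m$. We are concerned with the possibly inconsistent system

$$A\mathbf x=\mathbf b,\qquad \mathbf b=\mathbf b_R+\mathbf b_N,\tag{1}$$

where $\mathbf b_R\in\mathcal R(A)$ and $\mathbf b_N\in\mathcal N(A^T)$. Gower and Richtárik [1] placed the randomized Kaczmarz method [2] and its block and Gaussian versions in one family. Following Wu and Xiang [3], we call it the randomized row iterative (RRI) method.

**The RRI method.** *Fix $\mathbf x^{(0)}$ and a symmetric positive definite $G\in\mathbb R^{n\times n}$. For $k=1,2,\dots$, draw $\Omega_k\in\mathbb R^{m\times q}$ independently from a fixed distribution and set*

$$\mathbf x^{(k)}=\mathbf x^{(k-1)}+\Xi_k(\mathbf b-A\mathbf x^{(k-1)}),\qquad \Xi_k=GA^T\Omega_k(\Omega_k^TAGA^T\Omega_k)^\dagger\Omega_k^T.\tag{2}$$

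The sampling is *discrete* if $\Omega_k$ takes finitely many values, and *Gaussian* if its entries are independent standard normal variables.

The iteration matrix $T_k=I-\Xi_kA$ is an orthogonal projector in the $G^{-1}$-inner product. For a consistent system and Gaussian sampling, the mean squared error in that norm contracts by the factor [1]

$$\rho=1-\lambda_{\min}\big(G^{-1/2}E[\Xi_kA]G^{1/2}\big).$$

For the residual $\mathbf r^{(k)}=\mathbf b-A\mathbf x^{(k)}$, this gives only $E\|\mathbf r^{(k)}\|^2\le\kappa\rho^k\|\mathbf r^{(0)}\|^2$, where $\kappa$ is the condition number of $AGA^T$.

The same difficulty appears in the semiconvergence analysis of Wu and Xiang [3]. They first assume a Euclidean bound $c_1$ on products of the matrices $T_k$ and obtain a noise bound linear in $k$. They then pass to the $G^{-1}$-norm, where their Gaussian mean square bound carries the factor $\sqrt{m\kappa k}$. The size of $c_1$ is not examined. Yet each $T_k$ is oblique in the Euclidean sense, so a long product could be very large. This suggests a question: *can a bad metric or a bad matrix make the Gaussian RRI method amplify its residual arbitrarily?*

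We show that it cannot, except with small probability. If $q\le\operatorname{rank}(A)$, then for each $k\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,

$$\|\mathbf b-A\mathbf x^{(k)}\|\le\frac{C\sqrt q}{\delta}\Big(\rho^{(k-1)/2}\|\mathbf b_R-A\mathbf x^{(0)}\|+\|\mathbf b_N\|\Big),\tag{3}$$

where $C$ is an absolute constant. The factor $\sqrt q/\delta$ is already needed for one step. Thus the worst-case growth over any number of steps is, up to a constant, that of a single step. To our knowledge this is new even for $G=I$, the block Gaussian Kaczmarz method.

Two lines of earlier work are closest. The first concerns randomized solvers.

- The noise bounds of Needell [4] and, for Gaussian blocks, of Rebrova and Needell [5] depend on the smallest singular value.
- References 6 and 7 give sharp estimates of $\rho$, which can be inserted in (3).
- Dereziński and Dong [8,9] prove condition-free sublinear residual bounds for consistent systems. These are scaled by a norm of $A$ times the initial error, which may exceed the initial residual by the condition number of $A$.
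- Condition-free mean square bounds are known for stochastic gradient descent with a suitably small constant step [10]. No such bound holds for (2) in general, because even $E\|\mathbf r^{(k)}\|$ can be infinite.

The second line concerns bounded projections. Stewart [11] and Todd [12] showed that a *single* weighted projector is bounded uniformly over diagonal weights. Forsgren and Sporre [13] extended this to nonnegative combinations of finitely many fixed semidefinite matrices. Meshulam [14] showed that orbits of projections onto finitely many affine subspaces are bounded for a *single* metric; see also Reference 15. Our estimate is probabilistic, but it covers products of every length and all positive definite weights with one constant.

Section 2 proves (3). Section 3 treats the extended method and gives iteration counts. Section 4 contains examples showing sharpness, and Section 5 concludes.

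We write $\|\cdot\|$ for the 2-norm, $\dagger$ for the pseudoinverse, $\mathcal R$ and $\mathcal N$ for range and null space, and $\lambda_{\min}$ for the smallest nonzero eigenvalue. We put $d=\operatorname{rank}(A)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Squares of vectors and inequalities between vectors are entrywise, and $\mathbf 1$ is the vector of ones.

## 2 | RESIDUAL ANALYSIS FOR RRI

With $K=AGA^T$, iteration (2) gives

$$\mathbf r^{(k)}=(I-Q_k)\mathbf r^{(k-1)},\qquad Q_k=K\Omega_k(\Omega_k^TK\Omega_k)^\dagger\Omega_k^T.\tag{4}$$

We split $\mathbf r^{(k)}=\mathbf r_I^{(k)}+\mathbf r_N^{(k)}$ into an iteration part and a noise part. Both obey (4), starting from $\mathbf r_I^{(0)}=\mathbf b_R-A\mathbf x^{(0)}$ and $\mathbf r_N^{(0)}=\mathbf b_N$, respectively.

### 2.1 | Discrete sampling

An elementary observation shows that a fixed discrete distribution cannot in general satisfy (3).

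**Proposition 1.** *Let $A$ have full column rank and let $\mathbf b_N=0$. Suppose that a sketch $\Omega$ with $\operatorname{rank}(\Omega^TA)<n$ and $\Omega^T\mathbf r^{(0)}\ne0$ is drawn with a probability $p>0$ that does not depend on $G$. Then for every $t$ there is a $G$ with $\mathbb P(\|\mathbf r^{(1)}\|>t\|\mathbf r^{(0)}\|)\ge p$.*

*Proof.* The initial error $\mathbf e$ lies outside the nonzero space $\mathcal N(\Omega^TA)$. Take any $\mathbf w$ in that space and a complementary subspace containing $\mathbf e-\mathbf w$. Choose $G$ so that the two subspaces are $G^{-1}$-orthogonal. When $\Omega$ is drawn, the new error is $\mathbf w$, and $\|A\mathbf w\|$ can be arbitrarily large. ∎

### 2.2 | Gaussian sampling

Let $1\le q\le d$. We first study (4) on the invariant subspace $\mathcal R(A)$, in an orthonormal eigenbasis of $K$. There $K$ becomes $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. The sketch becomes a standard Gaussian $d\times q$ matrix $\Omega$ with rows $\boldsymbol\omega_i^T$. Put

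$$M=\Omega^T\Lambda\Omega,\qquad P=\Lambda^{1/2}\Omega M^{-1}\Omega^T\Lambda^{1/2},\qquad Q=\Lambda^{1/2}P\Lambda^{-1/2}.$$

The matrix $P$ is an orthogonal projector of rank $q$. Changing the sign of $\boldsymbol\omega_i$ preserves $M$ and the law of $\Omega$, and negates the off-diagonal entries in row and column $i$ of $P$. We call this *sign symmetry*. It gives $E[P]=\operatorname{diag}(\pi_1,\dots,\pi_d)$ with $\pi_i>0$, and $\rho=1-\min_i\pi_i$.

The proof splits the spectrum at a level $\gamma$. Coordinates below $\gamma$ are controlled by second moments, and those above it by a fractional moment. The factor $\sqrt q$ is paid only in the last step.

#### 2.2.1 | Estimates for one sketch

**Lemma 1.** *For every fixed $\mathbf r\in\mathbb R^d$ and $t>0$, we have $\mathbb P(\|Q\mathbf r\|>t)\le3\sqrt q\,\|\mathbf r\|/t$.*

*Proof.* We may assume $\|\mathbf r\|=1$ and $t\ge3$. Multiplying $\Omega$ on the right by an orthogonal matrix leaves $Q$ unchanged. Choose that matrix as a function of $\Omega^T\mathbf r$, which is independent of $(I-\mathbf r\mathbf r^T)\Omega$. We may then take

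$$\Omega=[\Omega_0,\mathbf g],\qquad \Omega_0^T\mathbf r=0,\qquad \mathbf g=\chi\mathbf r+\mathbf g_\perp.$$

Here $\Omega_0,\chi,\mathbf g_\perp$ are independent, $\chi$ is the norm of a standard Gaussian $q$-vector, and $\mathbf g_\perp$ is standard Gaussian in $\mathbf r^\perp$. Block inversion gives

$$Q\mathbf r=\chi\,\frac{K_0\mathbf g}{\mathbf g^TK_0\mathbf g},\qquad K_0=\Lambda-\Lambda\Omega_0(\Omega_0^T\Lambda\Omega_0)^{-1}\Omega_0^T\Lambda\succeq0.$$

Let $\mathbf u$ be a leading unit eigenvector of $K_0$. Since $\|K_0\mathbf g\|^2\le\|K_0\|\,\mathbf g^TK_0\mathbf g$ and $\mathbf g^TK_0\mathbf g\ge\|K_0\|(\mathbf u^T\mathbf g)^2$, we have $\|Q\mathbf r\|\le\chi/|\mathbf u^T\mathbf g|$. (This ratio of quadratic forms is also studied in Reference 16.)

Given $\Omega_0$ and $\chi$, the variable $\mathbf u^T\mathbf g$ is normal with mean $a\chi$ and variance $1-a^2$, where $a=\mathbf u^T\mathbf r$. We bound the probability that $|\mathbf u^T\mathbf g|<\chi/t$.

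If $a^2\le1/2$, the density is below $1$, so the conditional probability is at most $2\chi/t$. If $a^2>1/2$, the centered variable must fall in an interval of length $2\chi/t$ at distance at least $\chi/3$ from zero. Every centered normal density at $x$ is at most $1/(4|x|)$, so the conditional probability is at most $3/(2t)$. Since $a$ is independent of $\chi$ and $E\chi\le\sqrt q$, the lemma follows. ∎

Let $\boldsymbol\xi\in\mathbb R^q$ be standard Gaussian and independent of $\Omega$. Define

$$Z=\boldsymbol\xi^TM^{-1}\boldsymbol\xi,\qquad w_i=\frac{\lambda_i(\boldsymbol\omega_i^TM^{-1}\boldsymbol\xi)^2}{Z},\qquad \theta_i(z)=\frac{\lambda_iz}{1+\lambda_iz},\qquad D(z)=\sum_{i=1}^d\theta_i(z).$$

Then $\sum_iw_i=1$, and $0\le w_i\le P_{ii}$ by the Cauchy–Schwarz inequality. References 6 and 7 approximate $\pi_i$ by $\theta_i(z)$, where $D(z)=q$. The next lemma is an exact relation of this type, valid for every spectrum. It is obtained by integration by parts, in the manner of the loop equations of random matrix theory.

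**Lemma 2.** *Let $\psi:[0,\infty]\to\mathbb R$ be continuous, and piecewise $C^1$ on $[0,\infty)$ with finitely many pieces and with $z\psi'(z)$ bounded. Then*

$$E[\psi(Z)P_{ii}]=E[\psi(Z)\theta_i(Z)(1+w_i)]-2E[Z\psi'(Z)w_i].\tag{5}$$

*In particular,*

$$E\theta_i(Z)\le\pi_i\le2E\theta_i(Z).\tag{6}$$

*Proof.* Rotate the pair $(\boldsymbol\xi,\boldsymbol\omega_i)$ according to $\dot{\boldsymbol\xi}=\boldsymbol\omega_i$, $\dot{\boldsymbol\omega}_i=-\boldsymbol\xi$. This periodic flow preserves the joint law, and $\dot M=-\lambda_i(\boldsymbol\xi\boldsymbol\omega_i^T+\boldsymbol\omega_i\boldsymbol\xi^T)$. With $u=\boldsymbol\omega_i^TM^{-1}\boldsymbol\xi$, differentiation gives

$$\dot Z=2u(1+\lambda_iZ),\qquad \lambda_i\dot u=(1+\lambda_iZ)P_{ii}-\lambda_iZ+\lambda_i^2u^2.$$

Put $Y=\lambda_iu/(1+\lambda_iZ)$. Then $|Y|\le1/2$ because $\lambda_iu^2\le Z$, and

$$\dot Y=P_{ii}-\theta_i(Z)(1+w_i),\qquad Y\dot Z=2Zw_i.$$

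Along almost every orbit, $Y$ and $Z$ are ratios of trigonometric polynomials, and $M$ is singular at no more than finitely many angles. At such an angle the bounded function $Y$ has a limit, and the nonnegative function $Z$ has a limit in $[0,\infty]$. Hence $\psi(Z)Y$ is continuous and piecewise $C^1$ along the orbit, with bounded derivative $\psi(Z)\dot Y+2Z\psi'(Z)w_i$. This derivative integrates to zero over a period. Taking expectations proves (5), and $\psi=1$ gives (6). ∎

**Lemma 3.** *(i) Let $1/2\le p\le1$ and $z>0$. If, for some $j$,*

$$\theta_1(z)+\dots+\theta_j(z)+\theta_j(z)\ge q+2p+\tfrac14,\tag{7}$$

*then $E[Z^p1_{Z>z}]\le9z^p\,\mathbb P(Z>z)$.*

*(ii) Let $d>q$ and $\tau=\sum_{i>q}\lambda_i$. Let $z_0\ge0$ solve $D(z_0)=q-1$, and put $z_*=\max\{z_0,1/\tau\}$. Then $\mu=\|\Lambda^{1/2}(I-P)\|^2$ satisfies $\mathbb P(\mu>tq/z_*)\le14t^{-1/2}$ for all $t>0$.*

*Proof.* (i) For $L>z$ take $\psi(x)=\max\{\min(x,L)^p-z^p,0\}$. Then $0\le x\psi'(x)\le p\psi(x)+pz^p1_{x>z}$. Sum (5) over $i\le j$ and put $w=\sum_{i\le j}w_i\le1$. Since $\sum_{i\le j}P_{ii}\le q$, and $\theta_i(Z)\ge\theta_i(z)\ge\theta_j(z)$ whenever $\psi(Z)>0$, we get

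$$qE\psi(Z)\ge E\Big[\psi(Z)\Big(\sum_{i\le j}\theta_i(z)+(\theta_j(z)-2p)w\Big)\Big]-2pz^p\,\mathbb P(Z>z).$$

The coefficient of $w$ is negative, so we may replace $w$ by $1$. Now (7) gives $E\psi(Z)\le8z^p\,\mathbb P(Z>z)$. Let $L\to\infty$.

(ii) Let $Z'$ be defined like $Z$, but with $q+1$ columns. We claim that

$$\mathbb P(Z'<sz_*)\le\sqrt s\qquad(s>0).\tag{8}$$

It suffices to consider $s<1$. Suppose first that $z_*=z_0$, and take

$$\psi(x)=\max\{\max(x,sz_0)^{-1/2}-z_0^{-1/2},\,0\}.$$

On its support $D\le q-1$. Summing (5) for $Z'$ over all $i$ therefore gives $(q+1)E\psi(Z')\le qE\psi(Z')-2E[Z'\psi'(Z')]$. For our $\psi$ this reads $(sz_0)^{-1/2}\mathbb P(Z'<sz_0)\le z_0^{-1/2}\mathbb P(Z'<z_0)$, which implies (8).

Suppose next that $z_*=1/\tau$. In the formula $Z'=\max_{\mathbf u}(\boldsymbol\xi'^T\mathbf u)^2/(\mathbf u^TM'\mathbf u)$, choose a unit vector orthogonal to the first $q$ rows of the sketch. This gives $Z'\ge g_0^2/\sum_{i>q}\lambda_ig_i^2$ with independent standard normal $g_i$. Then (8) follows from $\mathbb P(|g_0|<x)\le x$ and Jensen's inequality.

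Finally, write the larger sketch as $[\Omega,\mathbf g]$. By orthogonal invariance and block inversion, $Z'$ has the law of

$$\frac{X}{\mathbf g^T\Lambda^{1/2}(I-P)\Lambda^{1/2}\mathbf g}\le\frac{X}{\mu h^2}.$$

Here $X$ is chi-squared with $q+1$ degrees of freedom, $h$ is standard normal, and $X,h,\mu$ are independent. The event $\{X\le4q,\ h^2\ge1\}$ has probability at least $0.15$. Thus $0.15\,\mathbb P(\mu>tq/z_*)\le\mathbb P(Z'<4z_*/t)\le2t^{-1/2}$. ∎

For $d>q$ we now set

$$\gamma=\frac1{800z_*},\qquad \phi(x)=x(1+x)^{-1/4},\qquad \beta=E\phi(\gamma Z).$$

The function $\phi$ is increasing, concave and subadditive on $[0,\infty)$, and

$$\phi(\varepsilon x)\le\varepsilon^{3/4}\phi(x)\qquad(0\le\varepsilon\le1).\tag{9}$$

Call the coordinate $i$ *large* if $\lambda_i\ge\gamma$, and *small* otherwise.

**Lemma 4.** *Let $d>q$. Then $0<\beta<\infty$, and the following hold.*

*(a) If $i$ is large, then $\pi_i\ge\beta/18$.*

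*(b) If $i$ is small, then $\pi_i\le2\beta(\lambda_i/\gamma)^{3/4}$, and $\pi_l/\lambda_l\le72\,\pi_i/\lambda_i$ for every $l$.*

*(c) For every fixed $\mathbf r$, we have $E\phi(\gamma\|P\Lambda^{-1/2}\mathbf r\|^2)\le\beta(1+4\|\mathbf r\|^2)$.*

*Proof.* Put $U(z)=\sum_{i\le q+1}(1-\theta_i(z))$. We first show that

$$D(1/\gamma)\ge q+3\qquad\text{or}\qquad U(1/\gamma)\le\tfrac18.\tag{10}$$

Let $z_1=10z_*$, so that $1/\gamma=80z_1$. If $\lambda_{q+1}z_1\le1$, then $\theta_i(z_1)-\theta_i(z_*)\ge4\lambda_iz_*$ for $i>q$. Hence $D(z_1)\ge q-1+4\tau z_*\ge q+3$.

Otherwise put $W=\sum_{i>q+1}\theta_i(z_1)$. From $D(z_1)\ge q-1$ we get $U(z_1)\le W+2$. Since $1+80x\ge40(1+x)$ for $x\ge1$, it follows that $U(1/\gamma)\le(W+2)/40$. If $W\le3$, this is the second alternative in (10). If $W>3$, then $D(1/\gamma)\ge q+1+W-(W+2)/40\ge q+3$.

(a) By (10), condition (7) holds for $p=3/4$ and $z=1/\gamma$, with $j=d$ or $j=q+1$, respectively. As $\phi(x)\le\min(x,x^{3/4})$, Lemma 3(i) gives $\beta\le9E\min(1,\gamma Z)$. For a large $i$, this is at most $18E\theta_i(Z)\le18\pi_i$.

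(b) The first claim follows from (6), (9) and $\theta_i(Z)\le\phi(\lambda_iZ)$.

For the second, we check (7) with $p=1$ and $z=3/\lambda_i>1/\gamma$. Under the first alternative in (10), take $j=d$. Under the second, $i\ge q+2$ because $\theta_i(1/\gamma)<1/2$. Then $\theta_{q+2}(z)\ge3/4$, and for $j=q+2$ the left side of (7) is at least $q+7/8+3/2>q+9/4$. Lemma 3(i) now yields

$$\lambda_iEZ\le9E\min(\lambda_iZ,3)\le36E\theta_i(Z)\le36\pi_i.$$

On the other hand, $\pi_l\le2\lambda_lEZ$ by (6).

(c) Apply (5) with $\psi(x)=(1+\gamma x)^{-1/4}$. Since $2x|\psi'(x)|\le\psi(x)/2$ and $w_i\le P_{ii}\le1$, we obtain

$$E[\psi(Z)P_{ii}]\le4E[\psi(Z)\theta_i(Z)]\le4\beta\lambda_i/\gamma.$$

For $x,x'\ge0$ we have $\phi(x)\le\phi(x')+x(1+x')^{-1/4}$, as is seen by treating $x\le x'$ and $x>x'$ separately. Take $x=\gamma\|P\Lambda^{-1/2}\mathbf r\|^2$ and $x'=\gamma Z$. By sign symmetry,

$$E[x\psi(Z)]=\gamma\sum_i\frac{r_i^2}{\lambda_i}E[\psi(Z)P_{ii}]\le4\beta\|\mathbf r\|^2,$$

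which proves (c). ∎

#### 2.2.2 | Estimates for the iteration

Define $S_{il}=E[(I-P)_{il}^2]$. If $\mathbf y$ is independent of $P$, sign symmetry gives

$$E[((I-P)\mathbf y)^2]=S\,E[\mathbf y^2].\tag{11}$$

Recursions of this kind are classical for adaptive filters with Gaussian inputs [17]. The matrix $S$ is symmetric and nonnegative, and

$$\sum_lS_{il}=1-\pi_i,\qquad s_i:=\sum_{l\ne i}S_{il}=E[P_{ii}(1-P_{ii})]\le\pi_i(1-\pi_i).\tag{12}$$

**Lemma 5.** *With $\boldsymbol\pi=(\pi_1,\dots,\pi_d)^T$, we have $S^k\boldsymbol\pi\le3\rho^k\boldsymbol\pi$ for all $k\ge0$.*

*Proof.* Consider the Markov chain that moves according to $S$ and is killed at state $i$ with probability $\pi_i$. Let $\zeta$ be the step at which it is killed. Then $\mathbb P_i(\zeta=j)=(S^{j-1}\boldsymbol\pi)_i$ and $\mathbb P_i(\zeta>j)\le\rho^j$.

Fix $l$ and $k\ge1$, and put $a=S_{ll}\le\rho-s_l$. Decomposing at the first departure from $l$ gives

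$$(S^k\boldsymbol\pi)_l=a^k\pi_l+\sum_{i\ne l}S_{li}\sum_{j=1}^ka^{k-j}\,\mathbb P_i(\zeta=j).$$

We may assume $s_l>0$. The inner sum is at most $E_i[a^{\max(k-\zeta,0)}]$. The function inside this expectation is nondecreasing in $\zeta$, so comparison with a geometric variable bounds it by

$$\rho^{k-1}+(1-\rho)\sum_{j=1}^{k-1}\rho^{j-1}a^{k-j}\le\rho^{k-1}+\frac{(1-\rho)\rho^k}{s_l}.$$

Thus $(S^k\boldsymbol\pi)_l\le\rho^k\pi_l+s_l\rho^{k-1}+(1-\rho)\rho^k$. Now use $s_l\le\rho\pi_l$ and $1-\rho\le\pi_l$. ∎

To cover the extended method as well, we allow a forcing term and consider

$$\mathbf r^{(k)}=(I-Q_k)\mathbf r^{(k-1)}+Q_k\mathbf v^{(k)},\qquad \mathbf y^{(k)}=\Lambda^{-1/2}\mathbf r^{(k)}\tag{13}$$

in $\mathbb R^d$. Here $\mathbf r^{(0)}$ is fixed, and the sequence $(\mathbf v^{(k)})$ is independent of $(\Omega_k)$. A subscript $+$ on a vector keeps its large coordinates and sets the others to zero, and a subscript $-$ keeps the small ones. Let $\pi_+$ be the least $\pi_i$ over the large coordinates, with $\pi_+=1$ if there are none.

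**Lemma 6.** *Let $d>q$. The solution of (13) satisfies, for $k\ge1$ and $t>0$,*

$$\mathbb P(\|\mathbf r^{(k)}\|>t)\le\frac{C\sqrt q}{t}\,E\Big[\sqrt\gamma\,\|\mathbf y_+^{(k-1)}\|+\|\mathbf r_-^{(k-1)}\|+\|\mathbf v^{(k)}\|\Big].\tag{14}$$

*Suppose further that $1-\pi_+/2\le\alpha\le1$, that $\|\mathbf r^{(0)}\|\le B$, and that $E\|\mathbf v^{(k)}\|^2$ and $E\|\mathbf r_-^{(k)}\|^2$ are at most $B^2\alpha^k$ for all $k$. Then*

$$\sqrt\gamma\,E\|\mathbf y_+^{(k)}\|\le CB\alpha^{k/2}\qquad(k\ge0).\tag{15}$$

*Proof.* Put $\mathbf u=\mathbf v^{(k)}-\mathbf r_-^{(k-1)}$. Then

$$\mathbf y^{(k)}-\mathbf y_-^{(k-1)}=(I-P_k)\mathbf y_+^{(k-1)}+P_k\Lambda^{-1/2}\mathbf u.\tag{16}$$

Multiplication by $\Lambda^{1/2}$ gives

$$\|\mathbf r^{(k)}\|\le\|\mathbf r_-^{(k-1)}\|+\sqrt{\mu_k}\,\|\mathbf y_+^{(k-1)}\|+\|Q_k\mathbf u\|,$$

where $\mu_k=\|\Lambda^{1/2}(I-P_k)\|^2$. Condition on $\mathbf r^{(k-1)}$ and $\mathbf v^{(k)}$. Applying Markov's inequality, Lemma 3(ii) and Lemma 1 to the three terms, each at level $t/3$, proves (14).

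For (15), we may assume that $B=1$ and that a large coordinate exists. The two vectors on the right of (16) are orthogonal, so

$$\|\mathbf y_+^{(k)}\|^2\le\|(I-P_k)\mathbf y_+^{(k-1)}\|^2+\|P_k\Lambda^{-1/2}\mathbf u\|^2.$$

The first term has conditional mean at most $(1-\pi_+)\|\mathbf y_+^{(k-1)}\|^2$, and $(1-\pi_+)/\alpha\le1-\pi_+/2$. Also $E\|\mathbf u\|^2\le6\alpha^k$, because $\alpha\ge1/2$.

Set $X_k=\gamma\alpha^{-k}\|\mathbf y_+^{(k)}\|^2$. We use subadditivity of $\phi$, then Jensen's inequality and (9) for the first term, and Lemma 4(c) for the second. This yields

$$E\phi(X_k)\le(1-\pi_+/2)^{3/4}E\phi(X_{k-1})+25\beta\le(1-\tfrac38\pi_+)E\phi(X_{k-1})+450\pi_+,$$

where the last step uses Lemma 4(a). Since $X_0\le1$, induction gives $E\phi(X_k)\le1200$. The inequality $\sqrt x\le1+2\phi(x)$ completes the proof. ∎

**Theorem 1.** *Let $A$, $\mathbf b$ and $\mathbf x^{(0)}$ be arbitrary, and let $G$ be any symmetric positive definite matrix. Run the RRI method with Gaussian sampling and $1\le q\le\operatorname{rank}(A)$. Then for every $k\ge1$ and $t>0$,*

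$$\mathbb P\big(\|\mathbf r_I^{(k)}\|>t\rho^{(k-1)/2}\|\mathbf r_I^{(0)}\|\big)\le\frac{C\sqrt q}{t},\tag{17}$$

$$\mathbb P\big(\|\mathbf r_N^{(k)}\|>t\|\mathbf b_N\|\big)\le\frac{C\sqrt q}{t},\tag{18}$$

*with an absolute constant $C$. Consequently (3) holds, and $\mathbb P(\|\mathbf r^{(k)}\|>t\|\mathbf r^{(0)}\|)\le C\sqrt q/t$.*

*Proof.* If $d=q$, then $\mathbf r_I^{(k)}=0$ for $k\ge1$ and (17) is trivial. Let $d>q$. The iteration part solves (13) with $\mathbf v^{(k)}=0$. We drop the subscript $I$ and normalize $\|\mathbf r^{(0)}\|=1$. By (11), the symmetry of $S$ and Lemma 5,

$$\sum_i\frac{\pi_i}{\lambda_i}E(r_i^{(k)})^2=\boldsymbol\pi^TS^k(\mathbf y^{(0)})^2\le3\rho^k\max_l\frac{\pi_l}{\lambda_l}.$$

Lemma 4(b) then gives $E\|\mathbf r_-^{(k)}\|^2\le216\rho^k$.

In view of (14), it remains to show that $\sqrt\gamma\,E\|\mathbf y_+^{(k)}\|\le C\rho^{k/2}$. This is trivial if there is no large coordinate, and it follows from (15) if $\rho\ge1-\pi_+/2$. In the remaining case every $\pi_i$ exceeds $\pi_+/2\ge\beta/36$. Lemma 4(b) then forces $\lambda_i\ge72^{-4/3}\gamma$ for all $i$, and hence

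$$\gamma E\|\mathbf y^{(k)}\|^2\le\gamma\rho^k\|\mathbf y^{(0)}\|^2\le72^{4/3}\rho^k.$$

This proves (17).

For (18), apply what has just been proved to (4) with the positive definite matrix $K+\varepsilon I_m$ and the initial vector $\mathbf b_N$, and bound its rate by $1$. The matrices $\Omega_j^TK\Omega_j$ are almost surely invertible. Hence the $k$th vector converges almost surely to $\mathbf r_N^{(k)}$ as $\varepsilon\to0$, and Fatou's lemma gives (18).

The last assertions follow from a union bound and $\|\mathbf r^{(0)}\|^2=\|\mathbf r_I^{(0)}\|^2+\|\mathbf b_N\|^2$. ∎

We can now estimate the Euclidean quantities of Reference 3. The noise error $\mathbf e_N^{(k)}$ is the difference between the iterates for $\mathbf b$ and for $\mathbf b_R$, computed with the same initial vector and the same sketches.

**Corollary 1.** *In the setting of Theorem 1, let $A$ have full column rank. For each $k\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

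$$\|T_k\cdots T_1\|\le\frac{C\sqrt{qn}}{\delta}\,\|A\|\|A^\dagger\|\,\rho^{(k-1)/2},\qquad \|\mathbf e_N^{(k)}\|\le\frac{C\sqrt q}{\delta}\,\|A^\dagger\|\|\mathbf b_N\|.$$

*Proof.* Let $\Pi$ be the restriction of $(I-Q_k)\cdots(I-Q_1)$ to $\mathcal R(A)$, so that $T_k\cdots T_1=A^\dagger\Pi A$. Let $\mathbf g$ be an independent standard Gaussian vector in $\mathcal R(A)$. Given $\Pi$, we have $\|\Pi\mathbf g\|\ge\|\Pi\|$ with probability at least $0.3$. Applying (17) conditionally on $\mathbf g$ gives

$$0.3\,\mathbb P(\|\Pi\|>t\rho^{(k-1)/2})\le C\sqrt q\,E\|\mathbf g\|/t\le C\sqrt{qn}/t.$$

The second bound follows from (18) and the orthogonal decomposition $\mathbf r_N^{(k)}=\mathbf b_N-A\mathbf e_N^{(k)}$. ∎

*Remark 1.* Since $\rho\le1$, both quantities in Corollary 1 are bounded in probability independently of $G$ and $k$. Comparing norms directly gives only $\|T_k\cdots T_1\|\le(\|G\|\|G^{-1}\|)^{1/2}$.

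## 3 | THE EXTENDED RRI METHOD AND ITS RESIDUAL

### 3.1 | The ERRI iteration

The extended method of Reference 3 generalizes the randomized extended Kaczmarz method [18,19]. It removes $\mathbf b_N$ by a second sequence of projections. We take these projections in the Euclidean metric. In another metric they preserve an oblique component of their initial vector in $\mathcal N(A^T)$, and that component generally differs from $\mathbf b_N$.

**The Gaussian ERRI method.** *Fix $\mathbf x^{(0)}$ and $\mathbf z^{(0)}\in\mathbf b+\mathcal R(A)$. For $k=1,2,\dots$, draw independent standard Gaussian matrices $\hat\Omega_k\in\mathbb R^{n\times\hat q}$ and $\Omega_k\in\mathbb R^{m\times q}$. With $H_k=I-(A\hat\Omega_k)(A\hat\Omega_k)^\dagger$, set*

$$\mathbf z^{(k)}=H_k\mathbf z^{(k-1)},\qquad \mathbf x^{(k)}=\mathbf x^{(k-1)}+\Xi_k(\mathbf b-\mathbf z^{(k)}-A\mathbf x^{(k-1)}).$$

For $G=I$ this is the Gaussian extended Kaczmarz (GEK) method of Reference 3, or its block version (BGEK). The rate of the first stage is $\hat\rho=1-\lambda_{\min}(I-E[H_k])$.

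### 3.2 | Residual analysis for ERRI

**Theorem 2.** *Let $1\le q,\hat q\le\operatorname{rank}(A)$ and $\alpha=(1+\max\{\rho,\hat\rho\})/2$. Put $\eta=1$ if $G=I$, and $\eta=\sqrt{\operatorname{rank}(A)}$ otherwise. For each $k\ge1$ and $0<\delta<1$, the Gaussian ERRI method satisfies, with probability at least $1-\delta$,*

$$\|\mathbf b_R-A\mathbf x^{(k)}\|\le\frac{C\sqrt q}{\delta}\,\alpha^{k/2}\Big(\|\mathbf b_R-A\mathbf x^{(0)}\|+\eta\|\mathbf z^{(0)}-\mathbf b_N\|\Big).$$

*Proof.* The vectors $\mathbf r^{(k)}=\mathbf b_R-A\mathbf x^{(k)}$ and $\mathbf v^{(k)}=\mathbf z^{(k)}-\mathbf b_N$ lie in $\mathcal R(A)$ and satisfy (13). Moreover $\mathbf v^{(k)}=H_k\mathbf v^{(k-1)}$, so $E\|\mathbf v^{(k)}\|^2\le\hat\rho^k\|\mathbf v^{(0)}\|^2$. If $d=q$, then $\mathbf r^{(k)}=\mathbf v^{(k)}$ and Markov's inequality suffices. Assume $d>q$.

We have $\alpha\ge1-\pi_i/2$ for every $i$. For $\boldsymbol\sigma\ge0$, (12) therefore gives $\mathbf 1^TS\boldsymbol\sigma\le\alpha\mathbf 1^T\boldsymbol\sigma-\frac12\boldsymbol\pi^T\boldsymbol\sigma$. Telescoping yields

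$$\sum_{j\ge0}\alpha^{-j}\boldsymbol\pi^TS^j\boldsymbol\sigma\le2\alpha\,\mathbf 1^T\boldsymbol\sigma.\tag{19}$$

*The first stage.* Put $f_l=\sup_{j\ge0}\alpha^{-j}E(v_l^{(j)})^2$. We claim that

$$\sum_lf_l\le3\eta^2\|\mathbf v^{(0)}\|^2.\tag{20}$$

For $G\ne I$ this follows from $f_l\le\|\mathbf v^{(0)}\|^2$.

For $G=I$, our basis consists of left singular vectors of $A$. In this basis $H_k$ acts on $\mathcal R(A)$ as $I-\hat P_k$, where $\hat P_k$ is defined like $P$ with $\hat q$ columns. Let $\hat S$ and $\hat{\boldsymbol\pi}$ be the corresponding quantities, which also satisfy (11), (12) and (19). Set $\boldsymbol\sigma_j=\alpha^{-j}\hat S^j(\mathbf v^{(0)})^2$. Since $\hat S_{ll}\le\alpha$,

$$\sigma_{j+1,l}\le\sigma_{j,l}+\alpha^{-1}\sum_{i\ne l}\hat S_{li}\sigma_{j,i}.$$

Summing these increments gives $\sum_lf_l\le\|\mathbf v^{(0)}\|^2+\alpha^{-1}\sum_j\hat{\boldsymbol\pi}^T\boldsymbol\sigma_j\le3\|\mathbf v^{(0)}\|^2$, which is (20).

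*The second stage.* Put

$$\mathbf w^{(k)}=\Lambda^{-1/2}\mathbf v^{(k)},\qquad a_l=\big((r_l^{(0)})^2+f_l\big)/\lambda_l.$$

Let $\bar{\mathbf y}^{(k)}$ be the conditional mean of $\mathbf y^{(k)}$ given the whole first stage. Then $\bar y_l^{(k)}=(1-\pi_l)\bar y_l^{(k-1)}+\pi_lw_l^{(k)}$. Convexity, the inequality $1-\pi_l\le\alpha(1-\pi_l/2)$ and induction give

$$E(\bar{\mathbf y}^{(k)})^2\le2\alpha^k\mathbf a,\qquad\text{and hence}\qquad E(\mathbf w^{(k)}-\bar{\mathbf y}^{(k-1)})^2\le10\alpha^k\mathbf a.$$

The fluctuation $\boldsymbol\Delta^{(k)}=\mathbf y^{(k)}-\bar{\mathbf y}^{(k)}$ starts at zero and obeys

$$\boldsymbol\Delta^{(k)}=(I-P_k)\boldsymbol\Delta^{(k-1)}+(P_k-E[P])(\mathbf w^{(k)}-\bar{\mathbf y}^{(k-1)}).$$

Given the first stage, $\boldsymbol\Delta^{(k-1)}$ is centered and independent of $P_k$, so the cross terms vanish. By sign symmetry,

$$E(\boldsymbol\Delta^{(k)})^2\le S\,E(\boldsymbol\Delta^{(k-1)})^2+10\alpha^kV\mathbf a,\qquad V_{il}=\operatorname{Var}(P_{il}).$$

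Column $l$ of $V$ has sum at most $\pi_l$. Unrolling the recursion and using (19), we get $\boldsymbol\pi^TE(\boldsymbol\Delta^{(k)})^2\le20\alpha^k\boldsymbol\pi^T\mathbf a$. Therefore $\boldsymbol\pi^TE(\mathbf y^{(k)})^2\le22\alpha^k\boldsymbol\pi^T\mathbf a$.

Lemma 4(b) and (20) now give

$$E\|\mathbf r_-^{(k)}\|^2\le C\alpha^k\big(\|\mathbf r^{(0)}\|^2+\eta^2\|\mathbf v^{(0)}\|^2\big).$$

Thus Lemma 6 applies with $B=C(\|\mathbf r^{(0)}\|+\eta\|\mathbf v^{(0)}\|)$. Combining (14) and (15), and using $\alpha\ge1/2$, proves the theorem. ∎

### 3.3 | Computational complexity

Take $\mathbf x^{(0)}=0$, $\mathbf z^{(0)}=\mathbf b$ and $0<\epsilon,\delta<1$. Suppose we require $\|\mathbf b_R-A\mathbf x^{(k)}\|\le\epsilon\|\mathbf b_R\|$ with probability at least $1-\delta$. By Theorems 1 and 2, it suffices to take

$$k\ge1+\frac{2}{1-\rho}\ln\frac{C\sqrt q}{\epsilon\delta}\qquad\text{and}\qquad k\ge\frac{4}{1-\max\{\rho,\hat\rho\}}\ln\frac{C\eta\sqrt q}{\epsilon\delta}$$

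for the RRI method on a consistent system and for the ERRI method, respectively. Conditioning enters only through the rates, and no term $\ln\kappa$ appears. The second count also covers $\rho=\hat\rho$, which is excluded in Lemma 3 of Reference 3.

## 4 | EXAMPLES AND SHARPNESS

The following three examples are solved analytically. They show that the main restrictions in Theorem 1 are necessary.

**Case 1: Inconsistent systems.** The order $\sqrt q/t$ cannot be improved by any distribution that is chosen independently of the system.

**Proposition 2.** *Let $q<m$, and fix any distribution on $m\times q$ sketches of rank $q$. For every $t\ge\sqrt q$ there are $A\in\mathbb R^{m\times q}$ with orthonormal columns and a unit vector $\mathbf b=\mathbf b_N$ such that the RRI method with $\mathbf x^{(0)}=0$ satisfies*

$$\mathbb P(\|\mathbf r^{(k)}\|>t)\ge c\sqrt q/t\qquad\text{for all }k\ge1.$$

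*Proof.* Draw $[A,\mathbf b]$ uniformly among the $m\times(q+1)$ matrices with orthonormal columns. Almost surely $\Omega_k^TA$ is invertible, so

$$\mathbf x^{(k)}=(\Omega_k^TA)^{-1}\Omega_k^T\mathbf b,\qquad \|\mathbf r^{(k)}\|^2=1+\|\mathbf x^{(k)}\|^2.$$

The vector $(\mathbf x^{(k)},-1)$ spans the null space of $\Omega_k^T[A,\mathbf b]$, which is a uniformly distributed line in $\mathbb R^{q+1}$. Hence $\|\mathbf x^{(k)}\|$ has the law of $\chi/|h|$, with $\chi$ as in Lemma 1 and $h$ an independent standard normal variable.

The Paley–Zygmund inequality gives $\mathbb P(\chi^2\ge q/2)\ge1/12$, so $\mathbb P(\chi/|h|>t)\ge c\sqrt q/t$. By Fubini's theorem, some fixed pair $(A,\mathbf b)$, for which $\Omega_k^TA$ is almost surely invertible, attains at least this probability. For that pair the law of $\mathbf r^{(k)}$ does not depend on $k\ge1$. ∎

For Gaussian sampling, every such pair produces independent iterates with the classical multivariate Cauchy law. Then $E\|\mathbf r^{(k)}\|=\infty$, and $\sup_k\|\mathbf r^{(k)}\|=\infty$ almost surely. So Theorem 1 cannot be replaced by a bound in expectation, or by one that holds simultaneously for all $k$.

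**Case 2: Consistent systems.** Take the pair from Proposition 2. Use the coefficient matrix $[A,\mathbf b]$, the right-hand side $\mathbf b$ and $G=\operatorname{diag}(I_q,\varepsilon)$. This system is consistent and has orthonormal columns, and $K=AA^T+\varepsilon\mathbf b\mathbf b^T$. For fixed $k$, its residual converges almost surely to that of Case 1 as $\varepsilon\to0$. The lower bound therefore persists, with $c/2$ in place of $c$, for small $\varepsilon$. Hence the order $\sqrt q/t$ is also optimal in (17).

**Case 3: A changing metric.** Let $A=I_2$, $q=1$ and $\mathbf r^{(0)}=(0,1)^T$, with Gaussian sampling. Let $G$ alternate between $\operatorname{diag}(1,\varepsilon)$ and $\operatorname{diag}(\varepsilon,1)$. In the limit $\varepsilon\to0$, each step replaces one coordinate of the residual by the other times an independent standard Cauchy variable.

After $k$ steps, the newest coordinate is a product of $k$ such variables. The logarithm of its modulus is a symmetric random walk with finite positive variance. For every $t$, the probability that this modulus exceeds $t$ tends to $1/2$ as $k\to\infty$. Each step obeys Lemma 1, but the uniform bound fails. It is therefore essential that all steps use the same metric.

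## 5 | CONCLUSIONS

For the RRI method with Gaussian sampling, a fixed metric and block size $q\le\operatorname{rank}(A)$, the worst-case probability of residual growth by a factor $t\ge\sqrt q$ at a prescribed iteration has order exactly $\sqrt q/t$. Neither the conditioning, the dimension nor the number of iterations makes it larger. This bounds in probability, uniformly in the metric, the matrix products and the noise error that arise in the semiconvergence analysis. The GEK and BGEK methods satisfy a bound with the same prefactor.

We have not optimized the absolute constants, and those produced by the proofs are large. For the extended method, our rate gap is half of $1-\max\{\rho,\hat\rho\}$, and a general metric costs an additional factor $\sqrt{\operatorname{rank}(A)}$. We do not know the best possible form of either loss.
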